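# POLYNOMIAL BOUNDS FOR THE EXACT MAXIMIZATION OF CERTAIN PSEUDOCONCAVE FUNCTIONS ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

Von Hohenbalken showed that a pseudoconcave function which can be maximized exactly on linear manifolds can be maximized exactly on a polytope in finitely many steps. For functions that attain their maximum on every manifold, we replace finiteness by two polynomial bounds, with operations on real numbers counted at unit cost. With $m$ constraints, a deterministic algorithm needs $\mathrm{poly}(m)(\log\log\kappa)^2$ maximizations on manifolds. Here $\kappa$ bounds the nonzero optimal slacks and multipliers of the program and its subprograms, and their reciprocals. Suppose further that the data are integers and that maximizers on manifolds have a closed form with a fixed number of square roots. Then a randomized version, which may extract roots, needs an expected number of operations polynomial in the dimensions and the length of the closed form, whatever the size of the data.

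The algorithm searches for a scaling of the constraints that reveals which of them are active. The search procedure comes from recent work on linear programming. We show how to drive it by maximizations on manifolds, and how to remove the dependence on the data for an arbitrary closed form of the above kind.

Both bounds apply to the mean-risk function $cx-\mu(xVx)^{1/2}$, $\mu>0$, $V$ positive definite, after a truncation that leaves it unchanged on the polytope.

**1.** This paper is concerned with the effort needed to solve exactly a program

$$\max_{x\in X}f(x),\qquad X=\{x\in\mathbf R^n: Ax\le b\}\neq\emptyset,\qquad A\in\mathbf R^{m\times n},$$

when $f$ can be maximized exactly under linear equations. By Theorem 4.2 of von Hohenbalken [16], finite effort suffices if $f$ is pseudoconcave and the equations $\partial f(Dy+\hat x)/\partial y=0$ can be solved in closed form. The bound implicit in that proof is the number of simplices spanned by vertices of $X$.

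We make the following assumption throughout.

**(A)** *The function $f:\mathbf R^n\to\mathbf R$ is quasiconcave and attains its maximum on every manifold $M=\{Dy+\hat x\}$. A routine returns a maximizer $x\in M$, the value $f(x)$, and a vector $g$ with $gD=0$ such that, for all $x'\in\mathbf R^n$,*

$$f(x')\ge f(x)\Rightarrow g(x'-x)\ge0,\qquad f(x')>f(x)\Rightarrow g(x'-x)>0.\tag{1}$$

A call of this routine is a *manifold maximization*. A differentiable pseudoconcave function is quasiconcave, and its gradient satisfies (1) [11, ch. 9]. For a concave function a suitable supergradient will do. Unlike [16], we require the maximum to be attained on every manifold. Section 5 shows how to arrange this for the mean-risk function and for concave quadratics.

Under (A) we prove two results.

(i) An exact maximizer can be found deterministically with $\mathrm{poly}(m)(\log\log\kappa)^2$ manifold maximizations and $\mathrm{poly}(m,n,\log\log\kappa)$ other operations (Theorem 3.5). The number $\kappa$, defined in Section 2, need not be known. No constant of curvature or smoothness enters.

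(ii) Let the routine be a closed form of length $T$ with $d$ parameters and a fixed number of square roots, and let all data be integers. If random bits and unit-cost extraction of roots are allowed, an expected number $\mathrm{poly}(m,n,d,T)$ of operations suffices (Theorem 4.5).

Both results count operations on real numbers. We do not bound the number of digits of intermediate results, and the polynomials have degrees far too high for practical use.

The method of [16] is closely related to that of Wolfe [17], which is exponential under a natural insertion rule [4]. Whether some rule makes Wolfe's method polynomial is an open problem [5]. Gärtner's randomized method [7] has a bound that does not depend on $f$, but it is exponential in the square root of the dimension. The bounds for conditional gradient and cutting plane methods [9, 8] grow with the logarithm of the required accuracy, and exact methods such as [3] are logarithmic in a condition number. For separable quadratic programs there is a bound that depends on the constraint matrix only [2]. For linear programs, a polynomial bound free of all data was obtained by OpenAI [14] and improved by Li, Tang and Fang [10]. We know of no earlier bound of type (i) or (ii) for general $f$.

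Our debt to [14], for which we rely on the accounts in [1] and [10], is considerable. From it come the search quoted below and the reciprocal scaling of slacks and multipliers. So does the plan of collecting polynomially many independent magnitudes, compressing them, and restarting when a new one appears. In [14] these devices work with the minors of a matrix. What is new here is a way to guide the search by an arbitrary convex level set (Theorem 3.3), and a compression that applies to arbitrary polynomial tests involving the scale factors (Theorem 4.4). The unknown optimal value is handled by Megiddo's parametric search [12].

**Theorem 1.1** (price search). *There is a deterministic procedure which, given positive integers $N$ and $R$, submits $O(N^{39}\log(NR+2))$ price vectors $p\in\mathbf Q^N$, receives a vector of $N$ signs for each, and returns a final price $\bar p$. Its work and the bit lengths of its prices are polynomial in $N$ and $\log R$.*

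*Let $h\in\{+1,-1\}$, and let integer demands $a_i\in[-R,R]$ be given on a set $S$ of indices. If, at every submitted $p$, every index that maximizes $a_i-hp_i$ over $S$ received the sign $h$, then $h\bar p_i\ge a_i$ for all $i\in S$.*

**Proof.** See [14, Section 6]. The formulation and the exponent follow Comin [1, Sections 4–6], whose statement also allows $h$ to vary with $i$. ∎

The procedure is not told $h$, $S$ or $a$. Its conclusion holds simultaneously for all triples that agree with the signs received.

*Notation.* Inner products are written by juxtaposition, vector inequalities are componentwise, $\|\cdot\|$ is the maximum norm, and logarithms have base 2. The slack vector is $s(x)=b-Ax$. A subscript that is an index set selects a subvector, and $e_j$ is a unit vector. An *operation* is an exact arithmetic operation or comparison on real numbers, or a bit operation.

For disjoint $Z,J\subset\{1,\dots,m\}$ put

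$$M_Z=\{x:s_Z(x)=0\},\qquad X(Z,J)=\{x\in M_Z:s_J(x)\ge0\}.$$

Maximizing $f$ on $X(Z,J)$ is a *subprogram*. Its value is $f^*(Z,J)$, which is $-\infty$ if the set is empty. The value of the given program is $f^*$.

A *level* is a ray $I=(v,\infty)$ or $I=[v,\infty)$. A point $x$ is *good* if $f(x)\in I$. The good points form a convex set.

**2.** This section introduces the objects the algorithm looks for and then lists its steps.

Fix a subprogram, and index vectors by $\{0\}\cup J$. A *primal witness* is a vector $u=(1,s_J(x^*))$, where $x^*$ is a maximizer of the subprogram. It has the sign $h=+1$. A *dual witness* is a vector $u=(0,y)\ge0$ such that, for all $x\in M_Z$,

$$f(x)\ge f^*(Z,J)\Rightarrow y\,s_J(x)\le0,\qquad f(x)>f^*(Z,J)\Rightarrow y\,s_J(x)<0.\tag{2}$$

It has the sign $h=-1$. For a differentiable pseudoconcave $f$, Lagrange multipliers provide such a $y$. For an empty subprogram, Farkas multipliers do.

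By Lemma 3.1 below, every subprogram has a dual witness and every nonempty one has a primal witness. Choose one of each, in any way. We let $\kappa\ge4$ be any number such that all nonzero entries of the chosen witnesses lie in $[1/\kappa,\kappa]$.

At a level $I$, the primal witness is called *valid* if $f^*(Z,J)\in I$. The dual witness is called *valid* if $f^*(Z,J)\notin I$ or $I=[f^*(Z,J),\infty)$. In that case $y\,s_J(x)\le0$ for every good $x\in M_Z$.

Given scale factors $\pi>0$, an index $i$ is *leading* for a witness $u\neq0$ of sign $h$ if

$$u_i\pi_i^{-h}\ge\tfrac1{32}\max_j u_j\pi_j^{-h}.$$

A vector of signs, or *labels*, is *correct at $\pi$* if every leading index of a valid witness carries the sign of that witness. Theorem 3.3 shows how to compute correct labels.

**The algorithm**

The integer $\Lambda$ is a guess for $\log\kappa$.

*Subroutine* VALUE$(Z,J,I)$. Run the price search with $N=|J|+1$ and $R=2\Lambda+1$. Answer a price $p$ by correct labels at $\pi_j=2^{\lfloor p_j\rfloor}$. Put $F=\{j\in J:\bar p_j<0\}$, and return the maximum of $f$ on $M_{Z\cup F}$, or $-\infty$ if that set is empty. We say that the subprogram *passes at $I$* if the returned value lies in $I$.

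*Subroutine* BRACKET$(I)$.

(a) If $X$ passes at $I$, start with $S=\emptyset$. For $j=1,\dots,m$, add $j$ to $S$ if $X\cap M_{S\cup\{j\}}$ passes at $I$.

(b) Otherwise start with $S=\{1,\dots,m\}$. For $j=1,\dots,m$, remove $j$ from $S$ if $X(\emptyset,S\setminus\{j\})$ does not pass at $I$.

Return $S$ and the result of a manifold maximization on $M_S$.

*Initial step.* Set $\Lambda=2$.

*Basic step 1.* Compute $w=\text{VALUE}(\emptyset,\{1,\dots,m\},[f^*,\infty))$. The unknown $f^*$ enters only through questions "is $v\ge f^*$?" for known numbers $v$. Answer yes exactly when $X$ does not pass at $(v,\infty)$.

*Basic step 2.* Let $x$ be the point returned by BRACKET$([w,\infty))$. Let $S,x',g'$ be returned by BRACKET$((w,\infty))$. Solve $g'=yA_S$, where $A_S$ consists of the rows indexed by $S$.

*Basic step 3.* (a) If $x\in X$, $y\ge0$ and $f(x)\ge f(x')$, terminate with the maximizer $x$.

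(b) Otherwise, or if an earlier instruction could not be carried out, replace $\Lambda$ by $\Lambda^2$ and go to 1.

**3.** We first note that $f$ attains its maximum on every nonempty $X(Z,J)$. Let $x$ maximize $f$ on $M_Z$. If $x\notin X(Z,J)$, the segment from any feasible point to $x$ reaches a new constraint at a point whose value is no smaller. Induction on $|J|$ completes the argument.

The next lemma explains BRACKET and supplies the witnesses.

**Lemma 3.1.** *Fix a level, and in* (a) *and* (b) *let $X(Z,J)\ne\emptyset$.*

(a) *Let $S\subset J$ be maximal such that $X(Z\cup S,J\setminus S)$ contains a good point. Then every maximizer on $M_{Z\cup S}$ is good and lies in $X(Z,J)$.*

(b) *Let $S\subset J$ be minimal such that $X(Z,S)$ contains no good point. Then $M_{Z\cup S}\neq\emptyset$. If $x,g$ are returned for this manifold, then $x$ is not good and $f(x)\ge f^*(Z,J)$. The identity*

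$$g(x'-x)=-y\,s_S(x')\qquad(x'\in M_Z)$$

*has a solution $y$, and every solution is nonnegative.*

(c) *Every subprogram has a dual witness, and a primal witness if it is nonempty.*

**Proof.** (a) A maximizer is clearly good. If it were infeasible, the segment joining it to a good point of $X(Z\cup S,J\setminus S)$ would contain a good feasible point with a further active constraint.

(b) For each $j\in S$ there is a good point $x^j\in X(Z,S\setminus\{j\})$, and $s_j(x^j)<0$. The matrix $B$ with columns $s_S(x^j)$ has a negative diagonal and is nonnegative elsewhere. By convexity, no nonzero $\lambda\ge0$ satisfies $B\lambda\ge0$.

Fix $j$, and consider the vectors $\lambda\ge0$ with $\lambda_j=1$ and $(B\lambda)_k\ge0$ for all $k\ne j$. This set contains $e_j$. It is bounded, since a direction of recession would satisfy $B\lambda\ge0$. At a point maximizing $\sum_k\lambda_k$ we have $(B\lambda)_k=0$ for all $k\neq j$, for otherwise $\lambda_k$ could be increased. Passing to convex combinations, we may therefore assume that each $s_S(x^j)$ is a negative multiple of $e_j$.

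A suitable convex combination of these points and a point of $X(Z,J)$ lies in $M_{Z\cup S}$. The maximizer $x$ lies in $X(Z,S)$, so it is not good. The affine function $g(x'-x)$ vanishes on $M_{Z\cup S}$, so $y$ exists. Inserting $x'=x^j$ and using (1) gives $y_j>0$. Hence $g(x'-x)\le0$ on $X(Z,J)$, and $f(x)\ge f^*(Z,J)$ by (1).

(c) For a nonempty subprogram with value $v$, apply (a) at $[v,\infty)$ and (b) at $(v,\infty)$. In the second case $f(x)=v$, and $y$, extended by zeros, satisfies (2) by (1). For an empty subprogram use Farkas' lemma. ∎

We turn to the labels. Fix a subprogram, a level and $\pi$. Let $z(x)$ have the entries $1/\pi_0$ and $s_j(x)/\pi_j$, $j\in J$, and put

$$\mathcal K=\{t\,z(x):\ t>0,\ x\in M_Z\text{ good}\}.$$

This is a convex cone, possibly empty, that does not contain the origin.

**Lemma 3.2** (subspace test). *Given a linear subspace $Y$, at most one manifold maximization, followed by linear algebra, yields either a point of $Y\cap\mathcal K$ or a vector $\gamma$ that is orthogonal to $Y$ and positive on $\mathcal K$.*

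**Proof.** We may assume $M_Z\neq\emptyset$. Let $M=\{x\in M_Z:z(x)\in Y\}$. If $M$ is empty, its defining equations are inconsistent on $M_Z$. Then $\gamma z(x)=1$ on $M_Z$ for some $\gamma$ orthogonal to $Y$.

Otherwise obtain $x,g$ for $M$. If $x$ is good, return $z(x)$. If not, the function $g(x'-x)$ is positive at all good $x'$ by (1). It vanishes on $M$, so on $M_Z$ it equals $\gamma z(x')$ for some $\gamma$ orthogonal to $Y$. ∎

The cone $\mathcal K$ can be arbitrarily thin, so a cutting plane method alone may never hit it. In the next proof, each time the region of search becomes flat we release one coordinate and leave it to the manifold maximization.

We use the central-cut ellipsoid method in the following form [8, Theorem 3.2.1]. Suppose a closed convex set lies in a known ball, and each trial point is answered by a cut of norm one that is valid up to a requested tolerance. Then the method finds a rational enclosing ellipsoid of any prescribed volume. Its work is polynomial in the dimension and in the bit lengths of the radius and the volume.

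**Theorem 3.3.** *Under* (A), *correct labels can be computed for any subprogram, level and $\pi>0$ with $\mathrm{poly}(m)$ manifold maximizations and $\mathrm{poly}(m,n)$ other operations. The level is used only to decide whether returned maximizers are good.*

**Proof.** Index $0$ is never leading for a dual witness, and we label it $+$. Fix $i\in J$ and put $k=|J|$, $\varepsilon=1/(128k)$, $\eta=\varepsilon/8$. We shall label $i$ by $+$ only after finding $z\in\mathcal K$ with

$$z_i>0,\qquad z_j\ge-3\varepsilon z_i\quad\text{for all }j.\tag{3}$$

Then $i$ is not leading for a valid dual witness, because otherwise

$$0\ge\sum_j y_j\pi_jz_j\ge y_i\pi_iz_i(1-96k\varepsilon)>0.$$

It remains to find such a $z$ whenever $i$ is leading for a valid primal witness. In that case there is a point

$$z^\circ\in\mathcal K,\qquad z_i^\circ=1,\qquad 0\le z_j^\circ\le32\quad\text{for all }j.\tag{4}$$

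Let

$$\mathcal S=\{z\in\mathcal K:\ z_i=1,\ -\varepsilon\le z_j\le32+\varepsilon\text{ for all }j\}.$$

We partition the $k$ indices other than $i$ into a set $U$ and a set $W$ of released indices. We also keep a rational affine map $\Psi$ from $\mathbf R^U$ to the hyperplane $z_i=1$ that leaves the coordinates in $U$ unchanged. The entries of its linear part are at most $2^{|W|}$ in modulus, and

$$\|z-\Psi(z_U)\|\le|W|\eta/k\qquad(z\in\mathcal S).\tag{5}$$

Initially $W=\emptyset$ and $\Psi$ inserts the coordinate $z_i=1$.

A phase begins with the subspace test for $Y_0=\operatorname{span}\{e_j:j\in W\}$. If it returns a point, stop with the label $-$. Otherwise it returns a vector $\gamma^0$, and we run the ellipsoid method on the closure of the projection of $\mathcal S$ to $\mathbf R^U$. For a trial point $c_U$ put $c=\Psi(c_U)$, and use the first applicable rule.

1. If some $c_j\notin[-2\varepsilon,32+2\varepsilon]$, the $j$-th row of $\Psi$ gives a cut, by (5).
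2. If $\gamma^0c\le0$, put $\gamma=\gamma^0$.
3. Apply the subspace test to $Y_0+\operatorname{span}\{c\}$. If it returns a point $z$, stop, with the label $+$ if (3) holds and $-$ if not. Otherwise let $\gamma$ be the vector returned.

Under rules 2 and 3 we have $\gamma_W=0$ and $\gamma c\le0<\gamma z$ for $z\in\mathcal S$. Thus $\gamma_U(z_U-c_U)>0$ is a cut. A cut with zero normal shows that $\mathcal S$ is empty, and we stop with $-$. Any other normal is scaled to norm one and rounded by bisection to the requested tolerance. If $U=\emptyset$, a single trial is made, and it necessarily stops the routine.

Put $\zeta=2^{-k}\eta/k$. If no stop occurs, we continue until the enclosing ellipsoid $\{v:(v-\bar v)B(v-\bar v)\le1\}$ has $\det B\ge\zeta^{-2|U|}$. By Hadamard's inequality, the largest diagonal entry satisfies $B_{jj}\ge\zeta^{-2}$. By the Cauchy–Schwarz inequality,

$$\Big|z_j-\bar v_j+\sum_{l\in U\setminus\{j\}}\frac{B_{jl}}{B_{jj}}(z_l-\bar v_l)\Big|\le\zeta\qquad(z\in\mathcal S),$$

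and $|B_{jl}/B_{jj}|\le1$. Substitute this approximation of $z_j$ into $\Psi$ and release $j$. The bound on the entries at most doubles, and the error in (5) grows by at most $2^k\zeta=\eta/k$. There are at most $k+1$ phases, so the work and all rational data have polynomial size.

Now suppose (4) holds. Then $\mathcal S\neq\emptyset$, so no cut has zero normal. Nor can the test for $Y_0$ return a point $w$. If it did, $z^\circ$ and $z^\circ+\varepsilon w/\|w\|$ would both lie in $\mathcal S$ and agree on $U$, and (5) would give $\varepsilon\le2\eta$.

Hence the routine stops under rule 3, with $z=tc+w$ and $w\in Y_0$. Since $0<\gamma^0z=t\,\gamma^0c$ and $\gamma^0c>0$, we have $t>0$ and may take $t=1$. For $\vartheta=\varepsilon/(2\varepsilon+\|w\|)$, the point $(1-\vartheta)z^\circ+\vartheta z$ lies in $\mathcal S$. The residual in (5) is an affine function, and at $z$ it equals $w$. Applying (5) to this point and to $z^\circ$ gives $\vartheta\|w\|\le2\eta$, that is, $\|w\|\le2\varepsilon/3$. Since $c_j\ge-2\varepsilon$, the point $z$ satisfies (3). ∎

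**Lemma 3.4.** (a) *If $\Lambda\ge\log\kappa$, the final price in* VALUE *satisfies $h\bar p_j>0$ on the support of each valid witness of sign $h$.*

(b) *Whenever the final price has this property, the subprogram passes at $I$ if and only if $f^*(Z,J)\in I$. For $I=[f^*(Z,J),\infty)$ the returned value is $f^*(Z,J)$.*

**Proof.** (a) On the support of a valid witness $u$ take the demands $a_j=\lfloor\log u_j\rfloor+\Lambda+1\in[1,R]$. An index that maximizes $a_j-hp_j$ maximizes $u_j\pi_j^{-h}$ up to a factor 4. It is therefore leading and receives the sign $h$. Apply Theorem 1.1.

(b) If the primal witness is valid, then $x^*\in M_{Z\cup F}$, and the returned value is at least $f^*(Z,J)$. If the dual witness is valid, then $y\,s_J=0$ on $M_{Z\cup F}$, and by (2) the returned value is at most $f^*(Z,J)$. Both assertions follow. ∎

**Theorem 3.5.** *Under* (A), *the algorithm of Section 2 finds an exact maximizer of $f$ on $X$ with $\mathrm{poly}(m)(\log\log\kappa)^2$ manifold maximizations and $\mathrm{poly}(m,n,\log\log\kappa)$ other operations.*

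**Proof.** Suppose the algorithm terminates. Every $x''\in X$ satisfies $g'(x''-x')=-y\,s_S(x'')\le0$, so $f(x'')\le f(x')\le f(x)$ by (1). Thus the answer is right for any $\Lambda$.

Let $\Lambda\ge\log\kappa$. By Lemma 3.4, all questions in basic step 1 are answered truthfully and $w=f^*$. The sets produced by BRACKET are maximal and minimal as in Lemma 3.1. Hence $x\in X$, $y\ge0$ and $f(x)=f^*=f(x')$, and the algorithm terminates.

One call of VALUE uses $\mathrm{poly}(m)\log\Lambda$ manifold maximizations. It uses $\mathrm{poly}(m,n,\log\Lambda)$ other operations, the scale factors being formed by repeated squaring. Basic step 1 nests such calls to depth two, and basic step 2 makes $2m+2$ of them. Finally, $\log\Lambda$ doubles from one pass to the next and never exceeds $2\log\log\kappa$. ∎

**Remark 3.6.** Suppose $f$ is differentiable and pseudoconcave, with unique maximizers on manifolds. Then basic step 1 already produces the maximizer, and it can be checked by one linear program [16, Theorem 3.1], solved as in [10]. In this case $\kappa$ need only cover the two witnesses of the given program.

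**4.** We now remove $\kappa$. A *closed form of length $T$* is a program that produces the output required by (A) from $D$, $\hat x$ and $d$ real parameters. It may use the constants 0 and 1, at most $T$ operations, and a number of square roots bounded by a fixed constant. The *data* are these parameters and the entries of $A$ and $b$.

The algorithm may now draw random bits. It may also form $t^{1/q}$ in one operation, for $t>0$ and a positive integer $q$ of polynomial bit length. Logarithms are never computed: a number $\sigma$ on the logarithmic scale is stored as $2^\sigma$. Combinations of such numbers with rational coefficients of polynomial bit length can then be formed and compared with polynomially many operations.

Let $\theta$ be a fixed real vector, and let $\ell$ be at least $N$ and at least the dimension of $\theta$. We call a labelling routine *traceable with length $\ell$* if, together with its labels at $\pi$, it lists at most $\ell$ polynomials $Q(\theta,\pi)$ such that:

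- each is given by at most $\ell$ additions, subtractions and multiplications, starting from 1 and the variables;
- the same labels are correct at every $\pi'>0$ at which all listed polynomials have the same signs as at $\pi$.

There are at most $2^{\mathrm{poly}(\ell)}$ such polynomials. Each has degree at most $\Delta=2^\ell$, and the moduli of its integer coefficients sum to at most $2^\Delta$. Write $Q=\sum_\alpha c_\alpha(\theta)\pi^\alpha$, omit the terms with $c_\alpha(\theta)=0$, and put

$$\tau_\alpha(P)=\log|c_\alpha(\theta)|+\alpha P,\qquad\Gamma(P)=\max_\alpha\tau_\alpha(P)\qquad(P\in\mathbf R^N).$$

We call the numbers $\log|c_\alpha(\theta)|$, taken over all such $Q$, *magnitudes*.

Let $G$ be a power of two, to be fixed at the end. An integer is *moderate* if its logarithm is bounded by a polynomial in $\ell$ and $\log G$. Moderate constants never depend on $\theta$. The first lemma is the counterpart of the counting argument for minors in [14].

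**Lemma 4.1.** *Put $r=4\ell^2$. There is a moderate $E$ such that, in any sequence of $r$ magnitudes, one lies within $E$ of a combination of its predecessors with coefficients $0,\pm1$.*

**Proof.** Form the $2^r$ subset products of the corresponding polynomials $c_\alpha$. They have integer coefficients of modulus at most $2^{r\Delta}$, and they lie in a space of dimension at most $\nu=(r\Delta+1)^\ell<2^r$. By Cramer's rule they satisfy a nontrivial linear relation with integer coefficients of modulus at most $C=\nu!\,2^{\nu r\Delta}$.

No product vanishes at $\theta$. Among the products that occur in the relation, the largest modulus at $\theta$ is therefore at most $2^rC$ times the second largest. So two distinct subset sums of the magnitudes differ by at most $r+\log C$, which is moderately bounded. Solve for the last magnitude in which the two subsets differ. ∎

**Lemma 4.2.** *There is a moderate $E$ such that the following hold for every $P$ and every $Q$ with $Q(\theta,\cdot)\not\equiv0$.*

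(a) *Let $\xi$ be uniform on $\{1+j/G:0\le j<G\}^N$, and let $\pi_i=2^{P_i}\xi_i$. Then $|Q(\theta,\pi)|\ge2^{\Gamma(P)-E}$, except with probability at most $N\Delta/G$.*

(b) *Except with probability at most $12(\Delta+1)^N/G$, polynomially many operations find an exponent $\alpha$ and an affine function $\lambda$ with slope $\alpha$ such that $|\lambda-\tau_\alpha|\le1$ and $\lambda(P)\ge\Gamma(P)-E$.*

**Proof.** (a) This is a quantitative form of Schwartz's argument [15]. Consider a polynomial in one variable, of degree at most $\Delta$, whose largest coefficient has modulus 1. By Lagrange interpolation, its modulus is below $\big((\Delta+1)(3G)^\Delta\big)^{-1}$ at no more than $\Delta$ grid points. As a polynomial in $\xi$, $Q$ has a coefficient of modulus $2^{\Gamma(P)}$. Substitute the $\xi_i$ one at a time, each time applying this estimate to the univariate polynomial that contains the currently largest coefficient.

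(b) Let $w=(1,\Delta+1,\dots,(\Delta+1)^{N-1})$. The lines $t\mapsto\tau_\alpha(P+tw)$ have distinct integer slopes in $[0,(\Delta+1)^N)$. Their upper envelope therefore has fewer than $(\Delta+1)^N$ breakpoints.

Draw $t$ from $\{0,\dots,G-1\}$. Except with the stated probability, a single line, with exponent $\alpha$, is on top throughout $[t-5,t+6]$. At $t$ and at $t+1$, a line whose slope differs by $j$ is then lower by at least $5|j|$. At both points $Q$ thus equals its $\alpha$-term up to a relative error $2/31$.

The ratio of the two values determines $w\alpha$ by bisection, and hence $\alpha$. Either value then gives $\log|c_\alpha(\theta)|$ to within 1. Finally, $\tau_\alpha(P)\ge\Gamma(P)-(\Delta+1)^NG$. ∎

We need to replace a vector of logarithms by short integers, and to move prices between the two settings. The *height* of an integer vector is its norm. Write $x\to_Hx'$ if $zx\ge0$ implies $zx'\ge0$ for every integer vector $z$ of height at most $H$. Write $x\equiv_Hx'$ if this holds in both directions. Part (a) below is due to Frank and Tardos [6]. Part (c) is in the spirit of point location as in [13].

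**Lemma 4.3.** *For all $k$ and $H$ there is $H'\ge H$, increasing in $H$, with $\log H'$ polynomial in $k$ and $\log H$, such that the following hold in total dimension at most $k$.*

(a) *From a real vector $\sigma$ one can compute an integer vector $\varphi\equiv_H\sigma$ of height at most $H'$. Only signs of integer combinations of the entries of $\sigma$ are used.*

(b) *If $\sigma\equiv_{H'}\varphi$ are real vectors, then for each real $p$ there is $P$ with $(P,\sigma)\equiv_H(p,\varphi)$.*

(c) *Suppose also that $\varphi$ and $p$ are rational and $0\le p_i\le H\varphi_2$ for all $i$. Then one can compute at most $k+1$ rational matrices $B_j$, each with numerators and a common denominator bounded by $H'$, such that*

$$p\in\operatorname{conv}\{B_j\varphi\},\qquad(p,\varphi)\to_H(B_j\sigma,\sigma)\quad\text{for all }j.$$

*The computations, and the combinations used in* (a), *have polynomial size.*

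**Proof.** (a) The algorithm of [6, Section 3] writes a vector $x$ as $\sum_{j\le s}\lambda_jv_j$, with $s\le k$, $\lambda_j>0$, nonzero integer vectors $v_j$ of polynomial bit length, and

$$(kH+1)\,\lambda_j\|v_j\|\le\lambda_{j-1}.$$

Each round needs only polynomially many binary digits of the ratios of the current entries, which bisection supplies. It leaves a remainder whose entries are short rational combinations of the original ones. The algorithm therefore applies to real $x$ in the stated way.

Put $\mu_j=\prod_{i>j}(kH+1)\|v_i\|$ and $w_j=\sum_{i\le j}\mu_iv_i$. Let $z$ have height at most $H$. Summing a geometric series shows that $zx$ has the sign of the first nonzero $zv_i$, and that $zw_j$ has the sign of the first nonzero $zv_i$ with $i\le j$. Hence $x\equiv_Hw_s$, which proves (a), and $x\to_Hw_j$ for all $j$. Since $\lambda_j/\mu_j$ is nonincreasing, $x$ lies in the cone generated by the $w_j$.

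(b) The requirement on $P$ is a finite system of weak and strict linear inequalities. By Motzkin's transposition theorem, it is solvable if every nonnegative combination that eliminates $P$ is a true inequality for $\sigma$. It suffices to check the extreme combinations, whose multipliers can be taken to be integer minors. These give inequalities of height at most $(k+1)!\,H^{k+1}$. They are true for $\varphi$, because $p$ solves the corresponding system. Hence they are true for $\sigma$.

(c) Apply the construction in (a) to $(p,\varphi)$, and split $w_j=(w_j',w_j'')$ accordingly. The polyhedron $\{t\ge0:\sum t_jw_j''=\varphi\}$ contains a point with $\sum t_jw_j'=p$. By the constructive form of Carathéodory's theorem, write this point as a convex combination of at most $k+1$ vertices plus a direction of recession. That direction contributes nothing to $p$, since every $w_j$ satisfies the inequalities $0\le p_i\le H\varphi_2$.

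Each vertex has the form $C\varphi$, where $C$ is built from the inverse of a submatrix of $(w_j'')$. Its feasibility is a set of linear conditions on $\varphi$ of height at most $H'$, if $H'$ is large enough. So $t=C\sigma$ satisfies $t\ge0$ and $\sum t_jw_j''=\sigma$. With $B=(w_j')C$, the vector $(B\sigma,\sigma)$ lies in the cone of the $w_j$, as required. ∎

The price search will now run on compressed prices. For each of them we check that one monomial of each listed polynomial stays nearly on top over a whole region of true prices. If the check fails, we have found a new magnitude, and by Lemma 4.1 this cannot happen often.

**Theorem 4.4.** *Suppose a traceable labelling routine of length $\ell$ and a number $\Theta\ge\kappa$ are given. With probability at least $1-\delta$, a final price with the property in Lemma* 3.4(a) *can be found with $\mathrm{poly}(\ell,\log(1/\delta))$ labellings and operations, extraction of roots included.*

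**Proof.** Let $E\ge r+1$ serve in Lemmas 4.1 and 4.2, and use Lemma 4.3 with $k=2N+2r+2$. Put

$$H_0=\Delta+9E+3N,\qquad K=N!\,\Delta^N+16E+4N\Delta.$$

Consider the linear forms in $(P,\sigma)$ given by

$$K\beta(P-B\sigma)-\nu\sigma_1,\tag{6}$$

where $\beta$ has height at most $\Delta$, $\nu$ is an integer in $[0,K^2]$, and $B$ is a matrix as in Lemma 4.3(c) for $H_0$. Choose $H_1\ge H_0$ so that they have height at most $H_1$ after clearing denominators. Put $H_2=H_1'$ and $H_3=H_2'$. All these constants are moderate.

We keep a vector $\sigma$, initially $(1,\log\Theta)$. A *round* computes an integer vector $\varphi\equiv_{H_3}\sigma$, so that $\varphi_1,\varphi_2\ge1$, and starts the price search with $R=2\varphi_2+1$. Each submitted price $p$ is treated as follows.

1. Sort its entries, shorten every gap longer than $R$ to $R$, and translate the least entry to 0. For demands in $[1,R]$ this does not change the maximizing indices. Now $0\le p_i\le3N\varphi_2$.
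2. By Lemma 4.3(c) for $H_0$, obtain points $P^j=B_j\sigma$. By the same lemma for $H_1$, obtain one point $P$ with $(p,\varphi)\to_{H_1}(P,\sigma)$.
3. Draw $\xi$ and compute labels at $\pi_i=2^{P_i}\xi_i$. Discard the listed polynomials that vanish at $\pi$.
4. For each remaining $Q$ and each $j$, obtain $\lambda_j$ from Lemma 4.2(b) at $P^j$. If $\lambda_j(P^j)>\lambda_1(P^j)+12E$ for some $Q$ and $j$, append $\lambda_1(0)$ and $\lambda_j(0)$ to $\sigma$ and begin a new round. Otherwise give the labels to the search.

Assume for now that no exceptional event of Lemma 4.2 occurs, where in part (a) we include all possible polynomials $Q$. The discarded polynomials then vanish identically in $\pi$.

*There are at most $r$ rounds.* We claim that, of two appended numbers, at least one is farther than $2E$ from every combination of the old entries of $\sigma$ with coefficients $0,\pm1$. The function $\lambda_j-\lambda_1$ exceeds $12E$ at $P^j$, and it is at most $E+1\le2E$ at $P^1$. If the claim failed, we could replace its two constant terms by such combinations and subtract $7E\sigma_1$. This would give a linear form of height at most $H_0$ that is positive at $(P^j,\sigma)$ and negative at $(P^1,\sigma)$. That is impossible, since $(p,\varphi)\to_{H_0}$ both vectors.

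Select one such number from each restart. Each is within 1 of a magnitude, and $E+r\le2E$. By Lemma 4.1 there are fewer than $r$ restarts. In particular, all dimensions stay within $k$.

*The last round succeeds.* Let $u$ be a valid witness of sign $h$, and let $\log u$ be the vector of logarithms on its support. Lemma 4.3(b) gives a real vector $a$ with

$$(a,\varphi)\equiv_{H_2}(\log u,\sigma).$$

Since $|\log u_j|\le\sigma_2$, we have $|a_j|\le\varphi_2$. Take the demands $\lfloor a_j\rfloor+\varphi_2+1\in[1,R]$. By Theorem 1.1, it suffices to show that an index $i$ maximizing $\lfloor a_i\rfloor-hp_i$ always receives the label $h$.

By Lemma 4.3(b) again, there is $P'$ with

$$(P',\log u,\sigma)\equiv_{H_1}(p,a,\varphi).$$

From $a_i-hp_i\ge a_j-hp_j-\varphi_1$ we obtain

$$\log u_i-hP_i'\ge\log u_j-hP'_j-1\tag{7}$$

for all $j$ in the support. The algorithm does not know $P'$. We show that its labels are nevertheless correct at a point close to $P'$.

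Take a listed $Q$, and let $\alpha$ be the slope of its $\lambda_1$. As no restart occurred,

$$\Gamma(P^j)\le\lambda_j(P^j)+E\le\lambda_1(P^j)+13E\le\tau_\alpha(P^j)+14E\quad\text{for all }j.\tag{8}$$

For any exponent $\alpha'$ of $Q$ put $\beta=\alpha-\alpha'$. Since $p\in\operatorname{conv}\{B_j\varphi\}$, there is $j$ with

$$e=\beta(p-B_j\varphi)/\varphi_1\ge0.$$

Weak inequalities for the forms (6) pass from $(p,\varphi)$ to both $(P,\sigma)$ and $(P',\sigma)$. There are two cases.

- If $e\ge K$, call $\alpha'$ *remote*. Then $\beta(P-P^j)\ge K$ and $\beta(P'-P^j)\ge K$. By (8), $\tau_\alpha-\tau_{\alpha'}\ge K-14E$ at both $P$ and $P'$.
- If $e<K$, call $\alpha'$ *near*. Then $\nu\le Ke\le\nu+1$ for an integer $0\le\nu<K^2$. Hence $|\beta(P-P')|\le1/K$.

Collect the vectors $\beta$ of all near exponents of all listed polynomials, and choose among them a basis of their span. Since $K\ge N!\,\Delta^N$, Cramer's rule gives $P''$ with $\|P''-P'\|\le1$ and $\beta P''=\beta P$ for all vectors of this basis. The same equation then holds for every near exponent. Put $\pi_j''=2^{P''_j}\xi_j$.

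Compare $Q(\theta,\pi)/\pi^\alpha$ with $Q(\theta,\pi'')/(\pi'')^\alpha$. Their near terms are identical. There are at most $2^{N\Delta}$ remote terms, and in each expression their total modulus is at most

$$|c_\alpha(\theta)|\,2^{14E+3N\Delta-K}.$$

By Lemma 4.2(a), the first expression has modulus at least $|c_\alpha(\theta)|\,2^{-E-N\Delta}$. By the choice of $K$, the two expressions have the same sign.

The labels are therefore correct at $\pi''$. We have $|\log\pi''_j-P'_j|\le2$ for all $j$, so (7) shows that $i$ is leading for $u$ at $\pi''$. Its label is thus $h$.

*Cost and probability.* Since $\log R$ is polynomial, the total work is $\mathrm{poly}(\ell,\log G)$. The probability of an exceptional event is at most $2^{\mathrm{poly}(\ell)}\mathrm{poly}(\log G)/G$. This is below $\delta$ for a suitable $\log G=\mathrm{poly}(\ell,\log(1/\delta))$. A run that exceeds its budget, or meets an instruction it cannot carry out, is abandoned. ∎

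**Theorem 4.5.** *Suppose* (A) *is met by a closed form of length $T$ with $d$ parameters, and the data are integers of at most $L\ge2$ bits.*

(a) *The deterministic algorithm of Section 2 finds an exact maximizer in $\mathrm{poly}(m,n,d,T,\log L)$ operations.*

(b) *With random bits and extraction of roots, an exact maximizer can be found in an expected number $\mathrm{poly}(m,n,d,T)$ of operations. The answer is always correct. The same bound holds for real data if a number $\Theta\ge\kappa$, however large, is supplied.*

**Proof.** Consider a computation of polynomial length with a fixed number of square roots. Keep numerators and denominators apart, writing $\sqrt{v/w}=\sqrt{vw}/|w|$. Every number computed is then a quotient of two expressions without division, of polynomial length and with a fixed number of square roots.

(a) The witnesses constructed in Lemma 3.1 come from at most one use of the closed form and from linear algebra. For empty subprograms we take basic Farkas multipliers. Their entries are therefore quotients of algebraic integers of bounded degree. All conjugates of these integers have modulus at most $(2+\|\text{data}\|)^{2^{\mathrm{poly}}}$, because each operation at most squares such a bound.

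The product of the conjugates of a nonzero algebraic integer has modulus at least 1, which gives a lower bound of the same kind. We may thus take

$$\kappa=\Theta=(2+\|\text{data}\|)^{2^{\mathrm{poly}(m,n,d,T)}},$$

and this number can be computed by repeated squaring. Theorem 3.5 gives (a).

(b) We first show that the routine of Theorem 3.3 is traceable at a level with known endpoint $v$, where $\theta$ consists of the data and $v$. Because cuts are rounded, all trial points and subspaces are short rationals determined by the outcomes of earlier comparisons. So each number whose sign is tested is computed from $\theta$, $\pi$ and short rationals with at most one use of the closed form.

The sign of $p+q\sqrt w$ is determined by the signs of $p$, $q$, $w$ and $p^2-q^2w$. Eliminating the square roots in turn replaces each test by a bounded number of polynomials, each given by polynomially many operations. If all these polynomials keep their signs at $\pi'$, the routine takes the same course at $\pi'$ and returns the same labels. These are correct at $\pi'$ by Theorem 3.3. Theorem 4.4 and Lemma 3.4(b) now implement VALUE and BRACKET at all known levels.

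At the level $[f^*,\infty)$, let $\theta$ consist of the data alone. When the routine asks whether a value $v=v(\pi)$ is at least $f^*$, call BRACKET$((v,\infty))$ and let $v_S$ be the value it returns. By Lemma 3.1,

$$\text{either}\quad v<v_S\le f^*\qquad\text{or}\qquad f^*\le v_S\le v.$$

This answers the question. Moreover, the answer is the same at every $\pi'$ at which $v(\pi')-v_S$ has the same sign. The number $v_S$ is obtained from the data by one use of the closed form on $M_S$. We therefore list the polynomials that determine the sign of $v(\pi)-v_S$, and none of the tests made inside BRACKET. This makes the routine traceable at the level $[f^*,\infty)$ as well.

One pass through basic steps 1–3 invokes Theorem 4.4 polynomially often. Take $\delta=1/4$ for the outer search, and choose $\delta$ for the other invocations so that their failure probabilities sum to at most $1/4$. A pass then succeeds with probability at least $1/2$. Basic step 3 accepts only true maximizers, and we repeat until it accepts. ∎

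Whether a polynomial bound free of $\kappa$ holds under (A) alone remains open.

**5.** The method of [16] was designed for the function

$$f(x)=cx-\mu(xVx)^{1/2},\qquad\mu>0,\quad V\text{ symmetric positive definite},$$

which weighs an expected return against its standard deviation. This function need not attain a maximum on every manifold. Let $X$ be bounded, and choose $C>0$ with $cx\le C$ on $X$. For integer data, Cramer's rule gives an integer $C$ in polynomially many operations. The concave function

$$\tilde f(x)=\min\{cx,C\}-\mu(xVx)^{1/2}$$

agrees with $f$ on $X$. We show that it has a closed form.

Let $M=\{Dy+\hat x\}$, with $D$ of full column rank, and put

$$x^0=\hat x-D(D^{\mathrm T}VD)^{-1}D^{\mathrm T}V\hat x,\qquad e=D(D^{\mathrm T}VD)^{-1}D^{\mathrm T}c,$$

$$a=x^0Vx^0,\qquad q=ce=eVe.$$

If $q=0$ or $cx^0\ge C$, let $t=0$. Otherwise let

$$t=\min\Big\{\frac{C-cx^0}{q},\ \Big(\frac a{\mu^2-q}\Big)^{1/2}\Big\},$$

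where the second entry is omitted if $\mu^2\le q$. Put $x=x^0+te$ and $\rho=(a+t^2q)^{1/2}=(xVx)^{1/2}$.

If $\rho>0$, take

$$g=\lambda c-\mu Vx/\rho,\qquad\lambda=\mu t/\rho,$$

except that $\lambda=1$ when $q=0$ and $cx^0<C$. Then $0\le\lambda\le1$, with $\lambda=1$ if $cx<C$ and $\lambda=0$ if $cx>C$. So $g$ is a supergradient of $\tilde f$ at $x$. If $\rho=0$, then $x=0$ and $q\le\mu^2$, and $g=c-Ve$ is a supergradient.

In both cases $gD=0$, because $D^{\mathrm T}Vx^0=0$ and $D^{\mathrm T}Ve=D^{\mathrm T}c$. Hence $x$ maximizes $\tilde f$ on $M$, and (A) is met with two square roots. The lack of a gradient at the origin needs no separate treatment in the algorithm. Theorem 4.5 now gives the following.

**Theorem 5.1.** *Let $X$ be a nonempty polytope, let $V$ be symmetric positive definite and $\mu>0$, and let $A,b,c,V,\mu$ consist of integers of at most $L\ge2$ bits. An exact maximizer of $cx-\mu(xVx)^{1/2}$ on $X$ can be found deterministically with $\mathrm{poly}(m,n,\log L)$ operations and square roots. With random bits and extraction of roots, an expected number $\mathrm{poly}(m,n)$ of operations suffices.* ∎

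Concave quadratics $cx-xVx$, with $V$ symmetric positive semidefinite, are covered by the same truncation. Maximizing $\min\{cx,C\}-xVx$ on $M$ is a concave quadratic program that is bounded above, so the maximum is attained. The optimality conditions are $D^{\mathrm T}(\lambda c-2Vx)=0$ together with one of

$$\lambda=1,\ cx\le C;\qquad\lambda=0,\ cx\ge C;\qquad cx=C,\ 0\le\lambda\le1.$$

Each case consists of linear equations and bounds on a single linear form, and is solved by elimination.

## References

[1] C. Comin, "Explicit strongly polynomial bounds for mean-payoff and parity games", arXiv:2612.09645 (2026).

[2] B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming", arXiv:2610.07465 (2026).

[3] D. Dadush, L.A. Végh and G. Zambelli, "On finding exact solutions of linear programs in the oracle model", arXiv:2606.11820 (2026).

[4] J.A. De Loera, J. Haddock and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential", *SIAM Journal on Computing* 49 (2020) 138–169.

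[5] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method", arXiv:2611.12680 (2026).

[6] A. Frank and É. Tardos, "An application of simultaneous diophantine approximation in combinatorial optimization", *Combinatorica* 7 (1987) 49–65.

[7] B. Gärtner, "A subexponential algorithm for abstract optimization problems", *SIAM Journal on Computing* 24 (1995) 1018–1035.

[8] M. Grötschel, L. Lovász and A. Schrijver, *Geometric algorithms and combinatorial optimization* (Springer, Berlin, 1988).

[9] S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank–Wolfe optimization variants", *Advances in Neural Information Processing Systems* 28 (2015).

[10] Y. Li, J. Tang and C. Fang, "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations", arXiv:2612.15390 (2026).

[11] O.L. Mangasarian, *Nonlinear programming* (McGraw-Hill, New York, 1969).

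[12] N. Megiddo, "Combinatorial optimization with rational objective functions", *Mathematics of Operations Research* 4 (1979) 414–424.

[13] F. Meyer auf der Heide, "A polynomial linear search algorithm for the n-dimensional knapsack problem", *Journal of the ACM* 31 (1984) 668–676.

[14] OpenAI, preprint giving a strongly polynomial algorithm for linear programming (2026), as cited in [1] and [10].

[15] J.T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities", *Journal of the ACM* 27 (1980) 701–717.

[16] B. von Hohenbalken, "A finite algorithm to maximize certain pseudoconcave functions on polytopes", *Mathematical Programming* 8 (1975) 189–206.

[17] P. Wolfe, "Finding the nearest point in a polytope", *Mathematical Programming* 11 (1976) 128–149.
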